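# Zero-Error Submodular Maximization on the Integer Lattice: A Certified 1 − 1/e, with Linearly Many Expected Queries for Bounded Multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast randomized algorithms for cardinality-constrained submodular maximization are accurate in expectation or with some probability, and they cannot tell when a run has failed. Deterministic algorithms never fail, but they need $\Omega(n^{4/3})$ value queries in the worst case to reach the ratio $1-1/e$ on $n$ elements. We show that randomization removes this cost without introducing any error. For a monotone DR-submodular function on a bounded integer lattice, our algorithm always returns a feasible solution together with an upper bound on the optimum that certifies the ratio $1-1/e$. For set functions, and more generally for bounded multiplicities, it makes $O(n)$ queries in expectation, which is optimal. In general it makes $O(n\log(2\Lambda)\log\log(4\Lambda))$ queries in expectation, where $\Lambda$ is the minimum of $n$, the budget, and the largest multiplicity.

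## 1 Introduction

Many selection problems with diminishing returns allow an item to be chosen several times. Dividing an advertising budget among channels is a standard example [1]. A solution is then a vector of multiplicities indexed by a ground set $\mathcal V=\{1,\dots,n\}$.

Given a vector $\mathbf b$ of positive integers, let $f$ be a real function on the box $\{\mathbf x\in\mathbb Z^{\mathcal V}:\mathbf 0\le\mathbf x\le\mathbf b\}$. It is *DR-submodular* if
$$f(\mathbf x+\mathbf 1_v)-f(\mathbf x)\ \ge\ f(\mathbf y+\mathbf 1_v)-f(\mathbf y)\qquad\text{whenever }\mathbf x\le\mathbf y\text{ and }y_v<b_v .$$
We assume throughout that $f$ is DR-submodular and nondecreasing, with $f(\mathbf 0)=0$. For an integer budget $r\ge1$, the problem is
$$\mathrm{OPT}=\max\{f(\mathbf x):\ \mathbf 0\le\mathbf x\le\mathbf b,\ \|\mathbf x\|_1\le r\}.\tag{1}$$
An *oracle query* returns the exact value of $f$ at any point of the box, feasible or not. The case $\mathbf b=\mathbf 1$ is monotone submodular set maximization under a cardinality constraint.

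The Greedy algorithm attains the ratio $1-1/e$ with $O(nr)$ queries [2]. No larger constant is attainable with polynomially many queries [3]. Stochastic Greedy [4] is much faster on sets, but its guarantee holds in expectation. Schiabel, Kungurtsev and Mareček [5] brought its sampling idea to the lattice and stated a guarantee that holds with probability above one half.

Repeating such an algorithm makes failure less likely but does not exclude it, because OPT is unknown and a bad run cannot be recognized. Derandomization is also costly. Jiang et al. [6] proved that every deterministic $(1-1/e)$-approximation needs $\Omega(n^{4/3})$ queries, already for sets with $r=\lfloor n^{2/3}\rfloor$. We ask whether a sampling algorithm can be as reliable as Greedy and still use linearly many queries.

### 1.1 Our Results

Logarithms are to base 2 unless written $\ln$.

**Theorem 1.** *Let $\Lambda=\min\{\|\mathbf b\|_\infty,r,n\}$. There is a randomized algorithm for (1) that halts with probability one. Whenever it halts, it returns a feasible $\mathbf x$ and a number $H$ such that*
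$$\mathrm{OPT}\le H\qquad\text{and}\qquad f(\mathbf x)\ge(1-1/e)\,H .$$
*Its expected number of queries is $O\big(n\log(2\Lambda)\log\log(4\Lambda)\big)$.*

This has the following consequences.

- **Sets and bounded multiplicities.** The algorithm makes $O(n)$ expected queries. With Proposition 3, the zero-error query complexity of the ratio $1-1/e$ for set functions is $\Theta(n)$ for every budget $r<(1-1/e)n$.
- **A separation.** By [6], zero-error randomized algorithms need polynomially fewer queries than deterministic ones for this problem.
- **Arbitrary lattices.** For all $\mathbf b$ and $r$, the algorithm makes $O(n\log n\log\log n)$ expected queries.
- **Tail bounds.** Let $T$ be the bound on the expectation. If the algorithm is restarted after every $2T$ queries, it exceeds $2Tt$ queries with probability at most $2^{-t}$, for each integer $t\ge1$.

We do not know whether the logarithmic factors are necessary for unbounded multiplicities. The absolute constants in our proof are very large, and we make no claim about practical speed.

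## 2 Background and Notation

**Notation.** We write $\mathbf 1_v$ for the unit vector of $v\in\mathcal V$, and $\wedge,\vee$ for the coordinate-wise minimum and maximum. For real $z$, let $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. We fix an optimal solution $\mathbf x^*$.

**Definitions.** The marginal gain of $\mathbf z$ at $\mathbf y$ is $f(\mathbf z\mid\mathbf y)=f(\mathbf y+\mathbf z)-f(\mathbf y)$. By DR-submodularity, it is nonincreasing in $\mathbf y$, and $k\mapsto f(k\mathbf 1_v\mid\mathbf y)$ is concave. A randomized algorithm is *zero-error* if its output always meets the stated ratio. Its cost is the expected number of queries on a worst-case input.

### 2.1 Prior Work

For sets, the ratio $1-1/e-\varepsilon$ is attained in expectation with $O(n\log\frac1\varepsilon)$ queries [4, 7]. As noted in [6], taking $\varepsilon$ of order $1/r$ gives $1-1/e$ in expectation with $O(n\log 2r)$ queries. Theorem 1 strengthens this guarantee and removes the logarithm.

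The decreasing-threshold method [8] leads to deterministic algorithms with ratio $1-1/e-\varepsilon$ and $O(n/\varepsilon)$ queries [9, 10]. At the exact ratio their bound is $O(nr)$, as for Greedy. Balkanski et al. [11] ask whether $1-1/e$ can be reached with linearly many queries under a matroid constraint. Theorem 1 answers this for uniform matroids, with expected query cost.

On the lattice, Soma and Yoshida [12] obtain $1-1/e-\varepsilon$ with $O(\frac n\varepsilon\log\|\mathbf b\|_\infty\log\frac r\varepsilon)$ queries. The SGL algorithm of [5] combines their binary search and decreasing threshold with random samples.

Several of our ingredients come from earlier work.

- The inner loop has the form of SGL with samples of size one. It is also close to Unconstrained Distorted Greedy [13], which compares one random element at a time with a geometrically decreasing price.
- Our upper bound on OPT is a Lagrangian form of the data-dependent bound in [2, 14].
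- The function $h-1-\ln h$ behind Lemma 2 also occurs in guarantees for submodular profit maximization [15].

The new steps are a rule that finds a certifying point of a run with constant probability, and a way to handle rare large gains when multiplicities are large.

**Reduction from Lattice to Set.** Ene and Nguyen [16] reduce (1) to a knapsack problem by a binary decomposition. We use a similar reduction only to estimate OPT, together with the following result.

**Fact** ([9, Proposition 3.6]). *Consider nonnegative monotone submodular maximization under a knapsack constraint, with $N$ items of positive cost, each of which fits. A deterministic algorithm with $O(N)$ queries computes a number $\Gamma$ such that the optimum lies in $[\Gamma,8\Gamma]$.*

## 3 Our Algorithm

### 3.1 Preprocessing

The three preprocessing steps are deterministic.

**Reducing the budget.** Let $M=10^5n^2$. If $r>2M$, put $u=\lfloor r/M\rfloor$ and pass to the instance
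$$f'(\mathbf z)=f(u\mathbf z\wedge\mathbf b),\qquad b'_v=\lceil b_v/u\rceil,\qquad r'=\lfloor r/u\rfloor\in[M,2M].$$
The function $f'$ is nondecreasing and DR-submodular. A feasible $\mathbf z$ gives the feasible vector $u\mathbf z\wedge\mathbf b$ of the same value.

The vector $\lceil\mathbf x^*/u\rceil$ consists of at most $r'+n$ copies. If it has more than $r'$, then by submodularity a uniformly random selection of $r'$ of them keeps at least a fraction $r'/(r'+n)$ of its value in expectation. Hence
$$\mathrm{OPT}\le(1+n/M)\,\mathrm{OPT}'.\tag{2}$$

From now on $f,\mathbf b,r$ denote the reduced instance, with each $b_v$ also capped at $r$. Put
$$B=\|\mathbf b\|_\infty\le 2\cdot10^5\Lambda^2,\qquad \beta=\frac Br\le1,\qquad m=\min\{n,r\},\qquad\rho=1-\frac1e+\frac{10^{-5}}m .$$
We will certify the ratio $\rho$. Its excess over $1-1/e$ pays for (2).

**Scaling.** Create an item $(v,k)$ of cost $k$ whenever $k=b_v$ or $k$ is a power of two below $b_v$. Give a set $S$ of items the value $f(\bigvee_{(v,k)\in S}k\mathbf 1_v)$. This set function is monotone and submodular, and its optimum under the budget $r$ is at most OPT.

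Rounding each nonzero $x^*_v$ up to an item gives total cost at most $2r$. Pack these items consecutively into bins of capacity $r$. Any two consecutive bins hold more than $r$, so at most three bins are used. By subadditivity, the knapsack optimum is at least $\mathrm{OPT}/3$.

The Fact therefore gives $\Gamma\le\mathrm{OPT}\le24\Gamma$ with $O(n\log2B)$ queries. If $\Gamma=0$, we return $\mathbf x=\mathbf 0$ and $H=0$. Otherwise we divide $f$ by $24\Gamma$, so that
$$1/24\le\mathrm{OPT}\le1 .$$

**Taking very valuable elements.** Start from $\mathbf y=\mathbf 0$. For each $v$ in turn, set $y_v=b_v$ if $f(b_v\mathbf 1_v\mid\mathbf y)\ge2\beta$. Call the result $\mathbf y^\circ$.

Every addition gains at least $2/r$ per copy on average. If the norm reached $r$, we could truncate that addition and, by concavity, obtain a feasible vector of value at least $2>\mathrm{OPT}$. Consequently
$$\|\mathbf y^\circ\|_1<r,\qquad f(\mathbf y^\circ)\ge\frac{2\|\mathbf y^\circ\|_1}r,\qquad f\big((b_v-y_v)\mathbf 1_v\mid\mathbf y\big)\le2\beta\quad\text{for all }v\text{ and }\mathbf y\ge\mathbf y^\circ.\tag{3}$$

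### 3.2 Profits and Audits

A *price* $\lambda>0$ charges $\lambda/r$ for each copy. The *profit* from adding $k$ copies of $v$ to $\mathbf y$ is
$$\varphi_v(k)=f(k\mathbf 1_v\mid\mathbf y)-\lambda k/r,\qquad0\le k\le b_v-y_v .$$
Let $\hat k$ be the smallest maximizer of $\varphi_v$ among the values $0,1,2,4,\dots$ in this range. Define
$$k_v(\mathbf y,\lambda)=\begin{cases}\hat k&\text{if }2\varphi_v(\hat k)>\lambda y_v/r,\\0&\text{otherwise,}\end{cases}\qquad\quad p_v(\mathbf y,\lambda)=\varphi_v\big(k_v(\mathbf y,\lambda)\big)\ge0 .$$
Since $\varphi_v$ is concave, its slopes between consecutive candidates are nonincreasing. A binary search over the candidates therefore computes $k_v$ and $p_v$ with $O(\ell)$ queries, where $\ell=\log\log4B$.

An *audit* of the pair $(\mathbf y,\lambda)$ uses $O(n\ell)$ queries to compute
$$U(\mathbf y,\lambda)=f(\mathbf y)+\lambda+2\sum_{v\in\mathcal V}p_v(\mathbf y,\lambda).$$
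Lemma 1 shows that this is an upper bound on OPT.

### 3.3 The Main Loop

The algorithm keeps an upper bound $H$ obtained from an audit. It also keeps a level $L$, which is the best value found divided by $\rho$, but at least $1/48$. It performs *runs* until $H\le L$.

A run lowers the price slowly and offers it to one random element at each step. Afterwards, one past step is audited. The choice favors steps at which value plus price was low.

Once $H-L$ is small, a run also aims at the midpoint $V$ of $L$ and $H$. Until it has collected enough profit, it does not let value plus price fall far below $V$. This safeguard is needed for large multiplicities, and it is never active when $\mathbf b=\mathbf 1$.

Fix the parameters
$$\kappa=10^{-8}/32,\qquad\delta=\kappa^2/(2n).$$

```
Algorithm 1 (applied to the preprocessed instance)

 1  x ← 0;  L ← 1/48;  H ← +∞
 2  while H > L:                                          (one run)
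 3      Δ ← H − L
 4      if Δ > κβ/2, the run is OPENING;
        otherwise it is CLOSING, and V ← L + Δ/2, a ← Δ + 1/m
 5      y ← y°;  λ ← 2;  P ← 0
 6      while ‖y‖₁ < r:                                   (one step)
 7          λ ← exp(−δ)·λ
 8          the step is GUARDED if the run is closing and a + P < β;
            otherwise it is FREE
 9          if the step is guarded and λ < V − f(y) − κ(a+P):
                λ ← V − f(y) − κ(a+P), and the step is HELD
10          if λ < 1/1000: go to line 14
11          if the step is held, then with probability 1/n:
                audit (y,λ)
                if U(y,λ) ≤ V − κ(a+P)/2:  H ← U(y,λ); go to line 2
12          draw v uniformly at random;  k ← min{k_v(y,λ), r − ‖y‖₁}
13          P ← P + f(k·1_v | y) − λk/r;  y ← y + k·1_v
14      if f(y)/ρ > L:  x ← y;  L ← f(y)/ρ
15      W ← L + κβ/2 in an opening run;  W ← L in a closing run
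16      draw a free step i of this run with probability proportional
        to δ_i·G_i(W), and set H ← min{H, U(y_i, λ_i)}
17  return x and H
```

We now define the notation of line 16. An iteration that exits at line 10 is not counted as a step. For the steps $i=1,2,\dots$ of a run, let $\mathbf y_i$ and $\lambda_i$ be the vector and the price at line 11, and let $\lambda_0=2$. Put
$$\delta_i=\ln(\lambda_{i-1}/\lambda_i),\qquad G_i(W)=\big(W-f(\mathbf y_i)-\lambda_i\big)^+ .$$
Line 16 is skipped if no free step has positive weight. A run is *aborted* if it exits at line 11, and *complete* if it reaches line 14.

## 4 An Analysis

We first record some properties of a run. Only its last step can have $k<k_v(\mathbf y,\lambda)$. By concavity even that step has nonnegative profit, so $P$ never decreases. Hence all guarded steps precede all free steps.

The quantity $V-f(\mathbf y)-\kappa(a+P)$ never increases during a run. It starts below 2, because $L\le1/\rho<1.6$. So the price never increases from one step to the next, and
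$$0\le\delta_i\le\delta,\qquad\sum_i\delta_i\le\ln2000<8.\tag{4}$$
A step that is not held has $\delta_i=\delta$. Each run therefore has at most $8/\delta=O(n)$ such steps.

### 4.1 Approximation Guarantees

**Lemma 1.** *For every $\mathbf y$ in the box and every $\lambda>0$, we have $\mathrm{OPT}\le U(\mathbf y,\lambda)$.*

*Proof.* If $\varphi_v$ is maximized at some $k^*\ge1$, then by concavity the largest power of two not exceeding $k^*$ attains at least half of the maximum. Thus $\max_k\varphi_v(k)\le2\varphi_v(\hat k)$. In both cases of the definition of $k_v$, it follows that
$$\max_k\varphi_v(k)\le2p_v+\lambda y_v/r .$$
By monotonicity and DR-submodularity,
$$\mathrm{OPT}\le f(\mathbf y)+\sum_{v:\,x^*_v>y_v}f\big((x^*_v-y_v)\mathbf 1_v\mid\mathbf y\big)\le f(\mathbf y)+\sum_{v:\,x^*_v>y_v}\Big(\frac{\lambda x_v^*}r+2p_v\Big)\le U(\mathbf y,\lambda).\qquad\square$$

**Theorem 2.** *Whenever Algorithm 1 halts, $\mathbf x$ is feasible, $\mathrm{OPT}\le H$, and $f(\mathbf x)\ge\rho H$.*

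*Proof.* Feasibility follows from (3) and line 12. Lemma 1 gives $H\ge\mathrm{OPT}$. At termination $L\ge H\ge1/24$, so $L$ has been updated at line 14 and equals $f(\mathbf x)/\rho$. $\square$

It remains to show that the algorithm halts quickly. The next lemma holds for every outcome of the random choices. It says that if a run does not exceed $\rho W$, then value plus price was noticeably below $W$ during part of the run.

**Lemma 2.** *Consider a complete run with final vector $\mathbf y$ and final profit $P$. Let $W\in[1/48,2]$ satisfy $D:=W-f(\mathbf y)/\rho\ge0$. Then*
$$\sum_i\delta_iG_i(W)\ \ge\ 32\kappa\Big(P+D+\frac1m\Big).$$

*Proof.* Let the steps be $1,\dots,N$, and put $\mathbf y_{N+1}=\mathbf y$. Regard the move from $\mathbf y_0=\mathbf 0$ to $\mathbf y_1=\mathbf y^\circ$ as step 0, at price 2. Let $k_i$ be the number of copies added in step $i$, and let $\pi_i$ be its profit. Then $\pi_0\ge0$ by (3), and $P=\sum_{i\ge1}\pi_i$. Put
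$$t=\frac{\|\mathbf y\|_1}r,\qquad Q=\sum_{i=0}^N\Big(\frac{k_i}r\Big)^2,\qquad s=1-\ln\frac W{W-f(\mathbf y)} .$$
For $0\le i\le N$, define the positive numbers
$$h_i=\frac{W-f(\mathbf y_i)}{\lambda_i},\qquad h_i'=\frac{W-f(\mathbf y_{i+1})}{\lambda_i}=h_i-\frac{k_i}r-\frac{\pi_i}{\lambda_i},$$
and let
$$A^\pm=\sum_{i=0}^N\int_{h_i'}^{h_i}(1-1/z)^\pm\,dz .$$

*A lower bound on $A^+$.* The sum $\sum_i\ln(h_i/h_i')$ telescopes to $1-s$. Since $\lambda_i\le2$,
$$A^+-A^-\ \ge\ t+P/2-1+s .$$
For $z>0$ we have $|1-1/z|\ge\frac12\min\{|z-1|,1\}$. For $d\in[0,1]$, the integral of the right side over any interval of length at least $d$ is at least $d^2/8$. Hence $A^++A^-\ge Q/8$. Adding the two inequalities gives
$$2A^+\ \ge\ t-1+P/2+s+Q/8 .$$

*An upper bound on $A^+$.* Let $\psi(h)=\int_0^h(1-1/z)^+dz$. Then $\psi(h_0)=0$, because $h_0=W/2\le1$. For $i\ge1$ we have $h_i=e^{\delta_i}h'_{i-1}$, so
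$$\psi(h_i)-\psi(h_{i-1}')=\int_{h'_{i-1}}^{h_i}(z-1)^+\frac{dz}z\le\delta_i(h_i-1)^+=\frac{\delta_iG_i(W)}{\lambda_i}\le1000\,\delta_iG_i(W).$$
Summing yields $A^++\psi(h_N')\le1000\sum_i\delta_iG_i(W)$. Therefore
$$2000\sum_i\delta_iG_i(W)\ \ge\ \frac P4+s+R,\qquad\text{where }R=2\psi(h_N')+t-1+\frac P4+\frac Q8.\tag{5}$$

*The term $s$.* With $\xi=D/W\in[0,1]$, we have $s=1+\ln(1-\rho+\rho\xi)$. This function of $\xi$ is concave. It equals 1 at $\xi=1$, and it is at least $-3\cdot10^{-5}/m$ at $\xi=0$. Thus
$$s\ge D/2-3\cdot10^{-5}/m .$$

*The term $R$.* We claim that $R\ge1/(16000\,m)$.

If $t<1$, the run exited at line 10, so $\lambda_N\le1.01/1000$. Also $W-f(\mathbf y)\ge(1-\rho)W\ge1/144$. Hence $h_N'\ge4$ and $2\psi(h'_N)\ge2(3-\ln4)>3$, which proves the claim in this case.

Now let $t=1$. If $m=r$, the claim follows from $Q\ge1/r$, which holds because the $k_i$ are integers with sum $r$. The claim is also immediate if $P\ge1/4000$.

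So assume $m=n$ and $P<1/4000$. For each $v$ in the support of $\mathbf y_N$, let $i(v)<N$ be the last step before step $N$ that increased coordinate $v$. Let $c_v$ be the value of that coordinate just before step $i(v)$.

If $i(v)=0$, then $c_v=0$. Otherwise the definition of $k_v$ gives $c_v/r\le2\pi_{i(v)}/\lambda_{i(v)}\le2000\,\pi_{i(v)}$. The nonzero indices $i(v)$ are distinct, so $\sum_vc_v\le2000Pr<r/2$.

It follows that the steps $i(v)$ and step $N$ together add at least $r/2$ copies. There are at most $n+1$ such steps. By the Cauchy–Schwarz inequality, $Q\ge1/(4(n+1))\ge1/(8n)$. This proves the claim.

The right side of (5) is therefore at least $2\cdot10^{-5}(P+D+1/m)$. Dividing by 2000 and using $32\kappa=10^{-8}$ completes the proof. $\square$

The next lemma shows that little profit was available, on average, at the free steps of a run that collected little profit. Write
$$S(W)=\sum_{i\text{ free}}\delta_iG_i(W).$$

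**Lemma 3.** *Condition on the history up to the start of the first free step of a run. The run will be complete, and with probability at least $1/2$ it has the following property. For every $W$ with*
$$S(W)\ge4\kappa^2(P+4\beta),\tag{6}$$
*the step $i$ drawn as in line 16 satisfies $U(\mathbf y_i,\lambda_i)\le W$ with probability at least $1/2$.*

*Proof.* All remaining steps are free, so the run is complete after at most $8/\delta$ of them.

For a free step $i$, let $\Pi_i=\sum_vp_v(\mathbf y_i,\lambda_i)$, and let $q_i=p_v(\mathbf y_i,\lambda_i)$ for the element $v$ drawn at that step. By (3), $0\le q_i\le2\beta$. The conditional mean of $q_i$ given the past is $\Pi_i/n$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, the process
$$\exp\Big(\frac1{2\beta}\sum_{i\le j,\ i\text{ free}}\Big(\frac{\Pi_i}{2n}-q_i\Big)\Big)$$
is a supermartingale in $j$ that starts at 1. By Markov's inequality, its final value is at most $e$ with probability at least $1-1/e>1/2$.

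Every step except possibly the last collects the profit $q_i$, so $\sum_{i\text{ free}}q_i\le P+2\beta$. On the event just described we obtain $\sum_{i\text{ free}}\Pi_i\le2n(P+4\beta)$. By (4) and the choice of $\delta$,
$$\sum_{i\text{ free}}\delta_i\cdot2\Pi_i\ \le\ 2\kappa^2(P+4\beta).$$
This event does not depend on $W$.

If (6) holds, the free steps with $2\Pi_i>G_i(W)$ carry at most half of the weight $S(W)$. Every other free step of positive weight satisfies
$$U(\mathbf y_i,\lambda_i)=f(\mathbf y_i)+\lambda_i+2\Pi_i\le f(\mathbf y_i)+\lambda_i+G_i(W)=W.\qquad\square$$

### 4.2 Bounding the Number of Oracle Calls

The difference $H-L$ never increases, so all opening runs precede all closing runs. For a closing run that ends, let $Z=P+1/m$, where $P$ is its final profit. Then $a+P=\Delta+Z$.

**Lemma 4.**

1. *Given the past, an opening run is the last opening run with probability at least $1/4$.*
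2. *If a closing run reaches a free step, then, given the history up to that point, the algorithm halts after this run with probability at least $1/4$.*
3. *If a closing run ends without a free step, then afterwards $H-L\le\frac34\Delta-\frac\kappa2Z$.*

*Proof.* (1) All steps of an opening run are free, and there is at least one by (3). The value $W$ at line 15 lies in $[1/48,2]$ and has $D\ge\kappa\beta/2$. Lemma 2 gives
$$S(W)\ge32\kappa P+16\kappa^2\beta,$$
which implies (6). By Lemma 3, with probability at least $1/4$ the run ends with $H\le L+\kappa\beta/2$.

For the other two parts, line 9 ensures that every guarded step has $f(\mathbf y_i)+\lambda_i\ge V-\kappa(\Delta+Z)$. By (4),
$$\sum_{i\text{ guarded}}\delta_iG_i(W)\le8\big(W-V+\kappa(\Delta+Z)\big)^+.\tag{7}$$

(2) Since a free step was reached, $\Delta+Z\ge\beta$. Together with $\Delta\le\kappa\beta/2$, this gives $Z\ge\beta/2$ and $\Delta\le\kappa Z$.

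At line 15, $W$ is the updated value of $L$. If $W\ge H$, the algorithm halts regardless of the audit. Otherwise $W-V\le\Delta/2$, and the right side of (7) is at most $8(\Delta+\kappa Z)\le16\kappa Z$.

By Lemma 2, the sum over all steps is at least $32\kappa Z$. Hence $S(W)\ge16\kappa Z$. Since $P+4\beta\le9Z$, condition (6) holds. On the event of Lemma 3, the audit then gives $H\le W=L$ with probability at least $1/2$. That event has probability at least $1/2$, which proves the claim.

(3) If the run is aborted, then $H\le V-\kappa Z/2$ afterwards, while $L=V-\Delta/2$. This proves the claim.

If the run is complete, let $W$ be the updated value of $L$. All steps are guarded, so Lemma 2 and (7) give
$$32\kappa Z\le8\big(W-V+\kappa(\Delta+Z)\big)^+ .$$
Since $Z>0$, we get $W\ge V+3\kappa Z-\kappa\Delta$. As $H=V+\Delta/2$, the claim follows. $\square$

**Proposition 1.** *Every run ends with probability one. The expected number of runs is $O(\log2B)$, and the expected total number of held steps is $O(n\log2B)$.*

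*Proof.* *Scores of held steps.* Give each held step a score in $[0,1]$. The score is 1 if the step aborts the run. Otherwise it is $\min\{1,\ p_v(\mathbf y,\lambda)/(a+P)\}$, where $v$ is the element drawn and $P$ is the profit before the step.

We claim that the conditional mean of each score is at least $\kappa/(4n)$. If an audit at this step would abort the run, the mean is at least $1/n$. Otherwise $U(\mathbf y,\lambda)>V-\kappa(a+P)/2$. A held step has $f(\mathbf y)+\lambda=V-\kappa(a+P)$, so
$$\sum_vp_v(\mathbf y,\lambda)>\kappa(a+P)/4 .$$
The claim follows because $z\mapsto\min\{1,z\}$ is subadditive on $[0,\infty)$.

Summing over the steps of one run, or of the whole execution, gives
$$\mathbb E[\text{number of held steps}]\le\frac{4n}\kappa\,\mathbb E[\text{total score}].\tag{8}$$

A held step that is not the last step of its run increases $\log(a+P)$ by at least its score, since $\log(1+z)\ge\min\{1,z\}$ for $z\ge0$. So the score of a run, up to and including a held step that starts with profit $P$, is at most
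$$1+\log\frac{a+P}a.\tag{9}$$
At a held step $a+P<\beta\le Ba$. Hence every run has total score at most $1+\log B$. By (8) and (4), every run ends with probability one.

*Counting runs.* By Lemma 4, the expected number of opening runs is at most 4. The same bound holds for closing runs that reach a free step. Apart from the final run, every other run is a closing run that has no free step and does not halt the algorithm. Call these runs *short*.

By Lemma 4(3), a short run has $Z<2\Delta/\kappa$. Since $Z\ge1/r$, it starts with
$$\frac\kappa{2r}<\Delta\le\frac{\kappa B}{2r}.$$
It also multiplies $H-L$ by at most $3/4$. So there are at most $1+\log_{4/3}B$ short runs, which proves the bound on the number of runs.

*Counting held steps.* In a short run,
$$\frac{a+P}a\le\frac{\Delta+Z}\Delta\le1+\frac2\kappa .$$
By (9), its total score is $O(1)$. The other runs number at most 9 in expectation, and each has score at most $1+\log B$. The expected total score is therefore $O(\log2B)$, and (8) completes the proof. $\square$

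**Proposition 2.** *The preprocessing and Algorithm 1 together make $O(n\log(2B)\log\log(4B))$ queries in expectation.*

*Proof.* The preprocessing makes $O(n\log2B)$ queries. Each run spends $O(n\ell)$ queries on its steps that are not held and on line 16. A held step costs $O(\ell)$ queries in conditional expectation, since its audit costs $O(n\ell)$ and takes place with probability $1/n$. Now apply Proposition 1. $\square$

*Proof of Theorem 1.* Termination and the query bound follow from Propositions 1 and 2, because $B\le2\cdot10^5\Lambda^2$. If the budget was not reduced, Theorem 2 gives the guarantee once the scaling is undone.

If the budget was reduced, then $m=n$ in the reduced instance. We undo the scaling, return $u\mathbf x\wedge\mathbf b$ for the original $\mathbf b$, and multiply $H$ by $1+n/M=1+10^{-5}/n$. By (2), the result bounds the original optimum. The ratio is at least $1-1/e$, since $\rho\ge(1-1/e)(1+10^{-5}/n)$. $\square$

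### 4.3 A Matching Lower Bound for Bounded Multiplicities

The following bound uses the standard fact that a vertex of a polytope $\{\mathbf w\ge\mathbf 0:A\mathbf w=\mathbf c\}$ has at most as many nonzero coordinates as $A$ has rows.

**Proposition 3.** *Let all $b_v$ equal a common value $b$, and let $1\le r<(1-1/e)nb$. On the function $f(\mathbf z)=\|\mathbf z\|_1$, every zero-error $(1-1/e)$-approximation algorithm for (1) makes at least $(1-1/e)n-2$ queries in every halting execution.*

*Proof.* Fix an execution with $q$ queries and output $\mathbf x$. Consider the vectors $\mathbf w\ge\mathbf 0$ that satisfy $\mathbf w^\top\mathbf z=\|\mathbf z\|_1$ for every queried $\mathbf z$, for $\mathbf z=\mathbf x$, and for $\mathbf z=\mathbf 1$. They form a nonempty polytope. Let $\mathbf w$ be one of its vertices. It has $d\le q+2$ nonzero coordinates.

With the same random choices, the algorithm behaves identically on the function $\mathbf z\mapsto\mathbf w^\top\mathbf z$, and its output has value at most $r$. The $db$ copies in the support of $\mathbf w$ have total value $nb$. So the optimum of this function is at least $\min\{nb,\ rn/d\}$. Correctness requires
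$$r\ge(1-1/e)\min\{nb,\ rn/d\}.$$
Since $r<(1-1/e)nb$, this forces $d\ge(1-1/e)n$. $\square$

## 5 Conclusion and Future Work

Random sampling can deliver the ratio $1-1/e$ with certainty, together with an upper bound on the optimum that proves it. For set functions and bounded multiplicities, the expected cost is $\Theta(n)$ queries in the worst case. This is polynomially less than the deterministic cost. On an arbitrary bounded lattice, the cost exceeds $n$ by a factor of at most $O(\log n\log\log n)$.

Two questions remain open here. The first is whether $O(n)$ expected queries suffice with zero error for unbounded multiplicities. The second is how small the constants can be made. Lemma 1 holds at every vector and price, so an implementation may lower the price much faster than our analysis requires and still never return a false certificate.
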